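# Beyond the Average Context: Near-Optimal Regret for Every Subpopulation in Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with i.i.d. action sets (contexts) and loss vectors chosen by an oblivious adversary. Known guarantees control the regret averaged over contexts. We ask how this regret is divided among them. The division can be very uneven: Linear EXP4, whose overall regret is $\widetilde O(\sqrt T)$, can give half of the population regret $\Omega(T/\sqrt{\log T})$.

We give one algorithm under which every subpopulation $g$ has regret $\widetilde O(\sqrt{d_gT_g\log K_g})$, where $T_g$, $d_g$ and $K_g$ are its own expected size, dimension and number of actions. Up to logarithmic factors, this is the minimax rate it could obtain by learning alone. The guarantee holds for all measurable subpopulations at once, with no cost for their number or complexity. The algorithm needs no simulator and no knowledge of the subpopulations or the context distribution. Its running time is polynomial in the horizon, the dimension and the number of actions.

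## 1 Introduction

A contextual bandit algorithm serves a stream of users, and what it learns from one user changes how it treats the next. In the *adversarial linear contextual bandit* problem, each user brings a set of at most $K$ actions in $\mathbb R^d$, drawn from an unknown distribution $D$. The loss is a linear function that varies arbitrarily over time. Liu, Wei and Zimmert (2023) showed that $\widetilde O(\sqrt T)$ regret is attainable without a simulator for $D$. Their logdet-FTRL algorithm achieves $\widetilde O(d^2\sqrt T)$ in polynomial time, and their Linear EXP4 algorithm achieves $\widetilde O(d\sqrt T)$ in time exponential in $d$.

Following Neu and Olkhovskaya (2020), they view logdet-FTRL as a family of learners, one for each action set $\mathcal A$. Each has its own regret $R(\mathcal A)$, and the analysis bounds the mean of $R(\mathcal A_0)$ over a "ghost" context $\mathcal A_0\sim D$. Against adversarial losses, $R(\mathcal A)$ can be negative and of order $T$. A small mean therefore gives no protection to any particular kind of user. This suggests a question that, to our knowledge, has not been asked:

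> Can one algorithm give every subpopulation the regret guarantee it would get from an optimal algorithm of its own?

Separate algorithms do not achieve this, because subpopulations overlap and no context need ever appear twice. Neither algorithm of Liu et al. achieves it (Section 4). Linear EXP4 can be driven to transfer loss from one half of the population to the other at a nearly constant rate. Logdet-FTRL can give a small group regret linear in the group's size.

Our main result answers the question affirmatively. Algorithm 1 bounds the *second moment* of the positive part of the ghost's regret:
$$\mathbb E_{\mathcal A_0\sim D}\big[R_+(\mathcal A_0)^2\big]=O\big(dT\log(eK)\log^2T\big).$$
Restricted to any group, the same bound holds with that group's dimension and number of actions. The group guarantee then follows by Cauchy–Schwarz. It is optimal up to a factor of $\log T$, and no moment above the second admits a $\sqrt T$ bound.

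The main difficulty is the absence of a simulator. We tune the learning rate separately for each context, so the policy no longer lies in a small parametric class, and the covering argument of Liu et al. is unavailable. Instead, we delay the use of data so that the policy is independent of the batch used to evaluate it. Exchangeability within the batch then gives the mean of the loss estimator exactly.

As a side result, taking the group to be the whole population gives regret $\widetilde O(\min\{\sqrt{dT\log K},d\sqrt T\})$ in $\mathrm{poly}(K,d,T)$ time without a simulator. Van Erven et al. (2025) list this rate as open. Like them, we assume an oblivious adversary, whereas Liu et al. allow the losses to depend on the past.

**Table 1.** Results for i.i.d. contexts and adversarial losses. Upper bounds omit factors polylogarithmic in $dT$. A dash means that no group guarantee is given.

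| Algorithm | Overall regret | Regret of group $g$ | Simulator | Computation |
|---|---|---|---|---|
| Dai et al. (2023) | $\sqrt{dT\log K}$ | – | yes | $\mathrm{poly}(K,d,T)$ |
| Logdet-FTRL (Liu et al., 2023) | $d^2\sqrt T$ | can be $\Omega(T_g)$ | no | $\mathrm{poly}(K,d,T)$ |
| Linear EXP4 (Liu et al., 2023) | $d\sqrt T$ | can be $\Omega(T/\sqrt{\log T})$ | no | $KT^{O(d)}$ |
| Schneider and Zimmert (2023), sleeping bandits | $\sqrt{dT}$ | – | no | $\mathrm{poly}(d,T)$ |
| van Erven et al. (2025) | $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ | – | no | $\mathrm{poly}(d,T)$ with an oracle |
| Algorithm 1 | $\sqrt{dT\min\{\log K,d\}}$ | $\sqrt{d_gT_g\min\{\log K_g,d_g\}}$ | no | $\mathrm{poly}(K,d,T)$ |

### 1.1 Related work

**Group regret with adversarial losses.** Blum and Lykouris (2020) introduced the requirement that no group should prefer to leave the system. With full feedback they obtain $\sqrt{T_g}$ regret for a listed family of groups, and with one-sided feedback they obtain slower rates. Later full-feedback work handles large families through optimization oracles, with bounds that depend on the complexity of the family (Deng et al., 2024; Okoroafor, 2026). Under bandit feedback, groups defined by time intervals cannot all have square-root regret (Daniely et al., 2015). Our groups are defined by i.i.d. contexts.

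**Group regret with a fixed loss function.** Here the expected regret of each round is nonnegative, so no group can offset another's. Raghavan et al. (2018) show that a majority can still harm a minority on particular instances, and that such effects cannot be removed on every instance. Our benchmark is the group's worst-case rate. Qin and Zhang (2026) analyze regret context by context in the realizable stochastic setting.

**Estimation with an unknown context distribution.** Our estimator draws on several earlier ideas:

- Geometric resampling (Neu and Bartók, 2013) replaces inverse probabilities by waiting times. Neu and Valko (2014) measure such times on future contexts.
- Wei et al. (2021) invert the covariance matrix of the same batch that supplies the losses.
- Schneider and Zimmert (2023) schedule their data to decouple the policy from the estimate of $D$.
- Randomized telescoping over sample sizes is a standard debiasing method (Rhee and Glynn, 2015).
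- The leave-one-out leverage argument in Lemma 2 is also standard (Cohen et al., 2015).

### 1.2 Computational complexity

Algorithm 1 defines a learner for every action set, but only the learners of observed sets are evaluated. Each is computed by replaying $O(T)$ stored matrices. The total cost is $O(T^2Kd^2+Td^3)$ real-arithmetic operations. Unlike van Erven et al. (2025), we do not obtain an efficient algorithm for exponentially large action sets.

## 2 Preliminaries

Let $\mathbb B_2^d$ be the Euclidean unit ball. A context is a nonempty subset of $\mathbb B_2^d$ with at most $K$ elements. Before play, the environment fixes a distribution $D$ over contexts and vectors $y_1,\dots,y_T\in\mathbb B_2^d$. The learner knows $T\ge2$. For $t=1,\dots,T$:

1. A context $\mathcal A_t\sim D$ is drawn independently of the past and revealed.
2. The learner selects $a_t\in\mathcal A_t$.
3. The learner observes $\ell_t\in[-1,1]$, whose conditional law depends only on $(t,\mathcal A_t,a_t)$ and has mean $\langle a_t,y_t\rangle$.

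Given the history before round $t$, let $x_t^{\mathcal A}$ be the mean action the learner would take if $\mathcal A_t=\mathcal A$. The *regret of context $\mathcal A$* is
$$R(\mathcal A)=\max_{u\in\mathcal A}\ \mathbb E\sum_{t=1}^T\langle x_t^{\mathcal A}-u,\,y_t\rangle,\qquad R_+=\max\{R,0\}.$$

A *group* is a measurable function $g$ from contexts to $[0,1]$. Fractional values model membership that the learner cannot see, with $g(\mathcal A)$ the probability of membership given the context. Since $\mathcal A_t$ is independent of the past, the group's regret against its best policy is
$$\mathrm{Reg}(g):=\max_\pi\ \mathbb E\sum_{t=1}^Tg(\mathcal A_t)\langle a_t-\pi(\mathcal A_t),y_t\rangle=\mathbb E\big[g(\mathcal A_0)R(\mathcal A_0)\big].\tag{1}$$
Here $\pi$ ranges over all maps with $\pi(\mathcal A)\in\mathcal A$, and $\mathcal A_0\sim D$ is independent of the interaction. The usual regret is $\mathrm{Reg}(1)$.

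Write $\boldsymbol a=(a,1)\in\mathbb R^{d+1}$ for the lifted action. The parameters of a group are
$$T_g=T\,\mathbb E[g(\mathcal A_0)],\qquad K_g=\max_{\mathcal A:\,g(\mathcal A)>0}|\mathcal A|,\qquad d_g=\dim\operatorname{span}\{\boldsymbol a:\ a\in\mathcal A,\ g(\mathcal A)>0\}\le d+1.$$

**Notation.** A positive semidefinite matrix $S$ *covers* $a$ if $\boldsymbol a\boldsymbol a^\top\preceq S$. Equivalently, $\boldsymbol a$ lies in the range of $S$ and $\boldsymbol a^\top S^+\boldsymbol a\le1$, where $S^+$ is the pseudoinverse. The zero matrix covers no action. For a distribution $p$ and a function $f$ on actions, $\langle p,f\rangle=\sum_ap(a)f(a)$. Products of functions are pointwise, and $\delta_u$ is the point mass at $u$.

## 3 Exponential Weights with Sealed Batches

Let $J=\lceil\log_2T\rceil+1$, and let $N$ be the least power of two with $JN\ge T$. Then $\log_2N\le J-1$ and $JN\le2T$. We pad the game with zero-loss rounds and divide it into $N$ *stages* of $J$ rounds each. The rounds of each stage receive the *levels* $0,\dots,J-1$ in random order.

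A *batch of level $k$* is a dyadic interval of stages,
$$I=\{l2^k+1,\dots,(l+1)2^k\}\subseteq[N].$$
It holds the data of the level-$k$ round of each of its stages.

---

**Algorithm 1: Exponential weights with sealed batches**

**Definitions.** $\eta_r=2^{-r}/8$. Each context $\mathcal A$ has a distribution $p^{\mathcal A}$, initially uniform on $\mathcal A$. It also has a phase $r^{\mathcal A}$ and a counter $C^{\mathcal A}$, both initially $0$.

For $s=1,\dots,N$:

1. Let $p_s^{\mathcal A}$ be the current value of $p^{\mathcal A}$. In each round $t$ of stage $s$, play $a_t\sim p_s^{\mathcal A_t}$.
2. Draw a uniformly random bijection $\sigma_s$ from the levels to the rounds of stage $s$. Denote the data of round $\sigma_s(k)$ by $(\mathcal A_{s,k},a_{s,k},\ell_{s,k})$.
3. *Open* each batch $I$ with $\max I=s$, shortest first. Writing $n=|I|=2^k$:

   (a) For $i\in I$, set $z_{ii}=\boldsymbol a_{i,k}$. For $j\in I\setminus\{i\}$, let $z_{ij}$ be the lift of an independent draw from $p_i^{\mathcal A_{j,k}}$.

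   (b) Draw a uniformly random subset $I'\subset I$ of size $\lfloor n/2\rfloor$. Set $S_i=\sum_{j\in I}z_{ij}z_{ij}^\top$ and $S_i'=\sum_{j\in I'}z_{ij}z_{ij}^\top$.

   (c) Let $w_i(a)=\mathbb I\{S_i\text{ covers }a\text{ and }S_i'\text{ does not}\}$. Define
   $$\hat c_I(a)=n\sum_{i\in I}w_i(a)\,\boldsymbol a^\top S_i^+z_{ii}\,\frac{1+\ell_{i,k}}2,\qquad \hat V_I^{\mathcal A}=n\sum_{i\in I}\ \Pr_{a\sim p_i^{\mathcal A}}\big[S_i'\text{ does not cover }a\big].$$

   (d) For each $\mathcal A$ with $r=r^{\mathcal A}\ge k$, multiply $p^{\mathcal A}(a)$ by $e^{-\eta_r\hat c_I(a)}$ and renormalize. Add $\hat V_I^{\mathcal A}$ to $C^{\mathcal A}$.
4. For each $\mathcal A$, with $r=r^{\mathcal A}$: if $2^{r+1}$ divides $s$ and $C^{\mathcal A}\ge4^r\log(e|\mathcal A|)$, increase $r^{\mathcal A}$ by one, reset $C^{\mathcal A}$ to $0$, and reset $p^{\mathcal A}$ to uniform.

---

### 3.1 The sealing idea

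The contents of a batch affect no decision until the batch is opened. Thus, although the policy changes during $I$, all the policies $p_i$, $i\in I$, are independent of the contexts stored in $I$. For each $i$, the played action $z_{ii}$ is then one of $n$ exchangeable samples $(z_{ij})_{j\in I}$. This holds however complicated the map $\mathcal A\mapsto p_i^{\mathcal A}$ may be.

We use the following notation in the analysis.

- $\mathcal G_I$ is the $\sigma$-algebra generated by $\sigma_1,\dots,\sigma_N$ and the contents of all batches opened before $I$, including their auxiliary draws. Put $\mathcal G_s=\mathcal G_{\{s\}}$.
- $f_{s,k}(a)$ is the probability that $\sum_{j=1}^{2^k}z_jz_j^\top$ does not cover $a$, where the $z_j$ are lifted actions drawn by the fixed policy $p_s$ on independent contexts from $D$. Put $f_{s,-1}=1$ and $q_{s,k}=f_{s,k-1}-f_{s,k}\ge0$.
- $c_{s,k}(a)=(1+\langle a,y_{\sigma_s(k)}\rangle)/2\in[0,1]$ is the shifted loss, which is linear in $\boldsymbol a$. Its stage average $\bar c_s=\frac1J\sum_kc_{s,k}$ is deterministic.

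Whenever a batch $I$ appears in a formula, $k$ denotes its level and $n=2^k$ its length.

### 3.2 The loss estimator and its bias

**Lemma 1.** *Let $m_I=\sum_{s\in I}q_{s,k}c_{s,k}$ and $Q_I=\sum_{s\in I}q_{s,k}$. For every $a\in\mathbb B_2^d$ and $|\lambda|\le1/(2n)$,*
$$\mathbb E[\hat c_I(a)\mid\mathcal G_I]=m_I(a),\qquad \mathbb E\big[e^{\lambda\hat c_I(a)}\mid\mathcal G_I\big]\le1+\lambda m_I(a)+6\lambda^2nQ_I(a).$$

Level $k$ therefore delivers, in expectation, exactly the fraction $q_{s,k}(a)$ of the loss of $a$. Over levels $0,\dots,r$, these fractions add up to $1-f_{s,r}(a)$. The estimator thus underestimates a nonnegative loss. Its bias at the comparator has the favorable sign, so no exploration bonus is needed.

The next lemma shows that a group's actions rarely need a high level.

**Lemma 2.** *For every group $g$, stage $s$ and level $k$,*
$$\mathbb E_{\mathcal A_0}\big[g(\mathcal A_0)\,\langle p_s^{\mathcal A_0},f_{s,k-1}\rangle\big]\le4d_g\,2^{-k}.$$

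### 3.3 The cost of delay

Fix a context $\mathcal A$ and drop it from the superscripts. Let $r_s$ be its phase during stage $s$, and let $p_I$ be its distribution just before $I$ is opened. Let $\chi_I=\mathbb I\{k\le r_{\max I}\}$ indicate that this context uses $I$, and put $\eta_I=\eta_{r_{\max I}}$.

**Lemma 3.** *For $s\in I$, both $\chi_I$ and $\chi_I\eta_I$ are $\mathcal G_s$-measurable. On the event $\chi_I=1$, every $a\in\mathcal A$ satisfies*
$$(1-8\eta_In)\,p_s(a)\le\mathbb E[p_I(a)\mid\mathcal G_s]\le e\,p_s(a).$$

A level-$k$ batch is delayed by up to $2^k$ stages, but it carries only the fraction $q_{s,k}$ of the loss. The delay therefore costs $O(\eta_I2^k\langle p_s,q_{s,k}\rangle)$ per stage, the same order as the variance term in Lemma 1. The counter $C^{\mathcal A}$ tracks a bound on both costs, and Step 4 tunes the context's learning rate to it.

### 3.4 Overall regret analysis

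**Theorem 4.** *For every $D$, every loss sequence and every group $g$, Algorithm 1 ensures*
$$\mathbb E\big[g(\mathcal A_0)R_+(\mathcal A_0)^2\big]=O\big(d_gT\log(eK_g)\log^2T\big),$$
*and consequently*
$$\mathrm{Reg}(g)=O\Big(\sqrt{d_gT_g\log(eK_g)}\,\log T\Big).$$
*The implied constants are absolute.*

*Proof sketch.* Fix $\mathcal A$ and its best action $u$. Then
$$\begin{aligned}\frac{R(\mathcal A)}{2J}=\mathbb E\sum_s\langle p_s-\delta_u,\bar c_s\rangle
&=\underbrace{\mathbb E\sum_s\Big\langle p_s-\delta_u,\ \bar c_s-\sum_{k\le r_s}q_{s,k}c_{s,k}\Big\rangle}_{\textbf{Bias}}\\
&\quad+\underbrace{\mathbb E\sum_I\chi_I\sum_{s\in I}\langle p_s-p_I,\ q_{s,k}c_{s,k}\rangle}_{\textbf{Delay}}+\underbrace{\mathbb E\sum_I\chi_I\langle p_I-\delta_u,\ m_I\rangle}_{\textbf{EW-Reg}}.\end{aligned}\tag{2}$$
Put $\Gamma=\mathbb E\sum_I\chi_I\eta_I\hat V_I$. The three terms satisfy:

- **Bias** $\le8\Gamma$.
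- **Delay** $\le8\Gamma$.
- **EW-Reg** $\le\mathbb E\sum_{r\le r_N}\eta_r^{-1}\log|\mathcal A|+17\Gamma$.

With $V(\mathcal A)=\mathbb E\sum_I\hat V_I^{\mathcal A}$, the doubling rule turns these bounds into $R(\mathcal A)=O\big(J\sqrt{V(\mathcal A)\log(e|\mathcal A|)}\big)$. Lemma 2 gives $\mathbb E[g(\mathcal A_0)V(\mathcal A_0)]\le8d_gT$. Appendix C contains the full proof. ∎

For large action sets, each learner can run on a greedily chosen maximal $1/T$-separated subset of its context. When $g(\mathcal A)>0$, this subset has at most $(3T)^{d_g}$ elements. The proof is unchanged, and $R(\mathcal A)$ grows by at most $1$. This gives $\mathrm{Reg}(g)=\widetilde O(d_g\sqrt{T_g})$ as well.

### 3.5 Optimality

**Theorem 5.** *Let $m$ divide $d$, and let $\mu\in(0,1]$ satisfy $\mu T\ge d^2$. There are a distribution $D$ and a group $g$ with $T_g=\mu T$ and $K_g=2^m$ such that every learner, even one that knows $D$ and $g$, has*
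$$\mathrm{Reg}(g)\ge\tfrac18\sqrt{d\,T_g\log_2K_g}$$
*on some constant loss sequence.*

Take $d=m=1$ and $\mu=1/T$. Hölder's inequality in (1) then gives $\|R_+\|_{L^\kappa(D)}\ge T^{1-1/\kappa}/8$, so no moment of order $\kappa>2$ is $\widetilde O(\sqrt T)$. Since $R\le2T$, Theorem 4 matches the exponent $1-1/\kappa$ for every $\kappa\ge2$.

## 4 Linear EXP4 and Logdet-FTRL

We now show that the group guarantee does not follow from a small overall regret. Both results concern the algorithms of Liu et al. (2023) with their stated parameters. The proofs are in Appendix E.

**Theorem 6.** *Let $d=2$, and run Linear EXP4 with one expert for each point of the grid $\{-T,\dots,T\}^2$. For all large $T$, there is an instance with two equally likely contexts, each with two actions, in which one context has regret $\Omega(T/\sqrt{\log T})$.*

The overall regret on this instance is $\widetilde O(\sqrt T)$, so the other context gains almost exactly what the first one loses. The cause is that the prior over linear policies couples the two contexts. An adversary that moves the cumulative loss around a small circle transfers loss on every turn. The same mechanism underlies arbitrage against path-dependent market makers (Abernethy et al., 2013).

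**Theorem 7.** *Let $d=1$. For all large $T$, there are a constant loss sequence and a group with $T_g=T^{1/4}$ for which logdet-FTRL has $\mathrm{Reg}(g)\ge T_g/4$.*

Here the exploration bonus is sized for the whole population, but only the small group can respond to it.

## 5 Conclusions

With i.i.d. contexts and oblivious adversarial linear losses, one simulator-free algorithm gives every subpopulation its own minimax rate, up to a logarithmic factor. Two questions remain open. The first is whether the guarantee holds against an adaptive adversary, who can react to the contents of a sealed batch. The second is whether it can be attained efficiently with only a linear optimization oracle for each action set.

## References

- J. Abernethy, Y. Chen, J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.
- A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
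- E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 2006. arXiv:math/0508096.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Y. Dai, H. Luo, C.-Y. Wei, J. Zimmert. Refined regret for adversarial MDPs with linear function approximation. *ICML*, 2023.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- S. Deng, D. Hsu, J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. arXiv:2406.05287, 2024.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*, 2025. Revised June 2026, arXiv:2508.11931.
- H. Liu, C.-Y. Wei, J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.
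- G. Neu, G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- G. Neu, J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.
- G. Neu, M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014.
- P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
- H. Qin, C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- M. Raghavan, A. Slivkins, J. W. Vaughan, Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. *COLT*, 2018.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*, 2023.
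- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2021.

## Appendix A. Auxiliary Lemmas

**Lemma 8** (Carlen, Lieb and Loss, 2006, Theorem 1.1). *For every real $n\times n$ matrix $M$, with $\tau$ ranging over the permutations of $[n]$,*
$$\frac1{n!}\sum_\tau\prod_iM_{i\tau(i)}\le\prod_i\Big(\frac1n\sum_jM_{ij}^2\Big)^{1/2}.$$

**Lemma 9.** *For $s\in I$, the policy $p_s$ is $\mathcal G_s$-measurable and $\mathcal G_s\subseteq\mathcal G_I$. Conditionally on $\mathcal G_I$:*

1. *The columns $(\mathcal A_{j,k},(z_{ij})_{i\in I})$, $j\in I$, are i.i.d. Each consists of a context from $D$ and independent lifted draws from the policies $p_i$ on that context.*
2. *The subset $I'$ is independent of the columns.*
3. *Given also the columns and $I'$, the losses $\ell_{i,k}$ are independent, with the laws prescribed for their rounds, contexts and actions.*

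*Proof.* Draw all the $\sigma_s$ first and condition on them. Every round then belongs to at most one batch. Give each batch an independent seed, consisting of its contexts and of independent uniform variables that generate its played actions, losses and auxiliary draws.

The contents of a batch $L$ are a function of its seed and the policies $p_s$, $s\in L$. The policy $p_s$ is a function of the contents of batches that end before stage $s$. These are opened before $\{s\}$, which is opened no later than any batch containing $s$. This proves the measurability claims.

By induction in the opening order, the contents of the batches opened before $I$ are functions of those batches' seeds alone. They are therefore independent of the seed of $I$. Finally, the played action $z_{jj}$ is drawn from $p_j^{\mathcal A_{j,k}}$, which is the rule that Step 3(a) applies off the diagonal. ∎

**Lemma 10.** *For $s\in I$, we have $\chi_I=\mathbb I\{k\le r_s\}$. If $\chi_I=1$, then $r_s$ is constant on $I$. Moreover, $r_N\le\log_2N$.*

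*Proof.* Suppose that phase $r+1$ begins between two stages $s,s+1\in I$. Then $2^{r+1}$ divides $s$ and $2^k$ does not, so $r+1<k$. Hence either the phase is constant on $I$, or it stays below $k$ throughout $I$. This proves the first two claims. Phase $r\ge1$ cannot begin before the end of stage $2^r$, which proves the third. ∎

## Appendix B. Concentration Inequalities

We use $e^x\le1+x+x^2$ for $|x|\le1$.

### B.1 Proof of Lemma 1

Condition on $\mathcal G_I$, fix $a$, and write $w_i=w_i(a)$. Since $S_i'\preceq S_i$, Lemma 9 gives $\mathbb E[w_i]=q_{i,k}(a)$.

Let $Z$ be the array of columns from Lemma 9, with the bit $\mathbb I\{j\in I'\}$ appended to column $j$. Its columns are exchangeable. Permuting them changes none of $S_i$, $S_i'$ and $w_i$.

Given $Z$, let $\xi_{ij}\in[0,1]$ be independent variables, where $\xi_{ij}$ has the law that $(1+\ell)/2$ would have in round $\sigma_i(k)$ with context $\mathcal A_{j,k}$ and lifted action $z_{ij}$. Put
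$$X_{ij}=n\,w_i\,\boldsymbol a^\top S_i^+z_{ij}\,\xi_{ij}.$$
Then $\hat c_I(a)$ has the law of $\sum_iX_{ii}$. Also, $\mathbb E[\xi_{ij}\mid Z]=z_{ij}^\top\theta_i$ for $\theta_i=(y_{\sigma_i(k)},1)/2$.

If $w_i=1$, then $\boldsymbol a^\top S_i^+S_i=\boldsymbol a^\top$ and $\sum_j(\boldsymbol a^\top S_i^+z_{ij})^2=\boldsymbol a^\top S_i^+\boldsymbol a\le1$. Consequently,
$$|X_{ij}|\le n,\qquad\frac1n\sum_j\mathbb E[X_{ij}\mid Z]=w_i\,c_{i,k}(a),\qquad\frac1n\sum_jX_{ij}^2\le n\,w_i.\tag{3}$$
By exchangeability, $\mathbb E[X_{ij}]$ does not depend on $j$. Hence $\mathbb E[X_{ii}]=q_{i,k}(a)c_{i,k}(a)$, which proves the formula for the mean.

Next, let $M_{ij}=\mathbb E[e^{\lambda X_{ij}}\mid Z]$. The law of $M$ is invariant under permutations of its columns, so Lemma 8 gives
$$\mathbb E\,e^{\lambda\hat c_I(a)}=\mathbb E\prod_iM_{ii}=\mathbb E\Big[\frac1{n!}\sum_\tau\prod_iM_{i\tau(i)}\Big]\le\mathbb E\prod_i\Big(\frac1n\sum_jM_{ij}^2\Big)^{1/2}.$$
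By Jensen's inequality, (3) and $|2\lambda X_{ij}|\le1$,
$$\frac1n\sum_jM_{ij}^2\le\frac1n\sum_j\mathbb E[e^{2\lambda X_{ij}}\mid Z]\le1+2\lambda w_ic_{i,k}(a)+4\lambda^2nw_i.$$
Using $1+x\le e^x$, we obtain $\mathbb E\,e^{\lambda\hat c_I(a)}\le\mathbb E\,e^\zeta$, where
$$\zeta=\lambda\sum_iw_ic_{i,k}(a)+2\lambda^2nW,\qquad W=\sum_iw_i\le n.$$
We have $|\zeta|\le2|\lambda|W\le1$, so $e^\zeta\le1+\zeta+4\lambda^2nW$. Taking expectations and using $\mathbb E[W]=Q_I(a)$ completes the proof. ∎

### B.2 Proof of Lemma 2

Fix the policy $p_s$ and let $m=\lfloor2^{k-1}\rfloor$. Draw independent contexts $\mathcal B_0,\dots,\mathcal B_m\sim D$, and lifted actions $z_0,\dots,z_m$ from $p_s$ on these contexts. The quantity in the lemma is at most the probability of the event
$$\mathcal E=\Big\{g(\mathcal B_0)>0\ \text{ and }\ z_0z_0^\top\not\preceq\textstyle\sum_{j=1}^mz_jz_j^\top\Big\}.$$

Put $\tilde z_j=z_j\,\mathbb I\{g(\mathcal B_j)>0\}$, $S=\sum_{j=0}^m\tilde z_j\tilde z_j^\top$ and $h_j=\tilde z_j^\top S^+\tilde z_j$. The $h_j$ are exchangeable and sum to $\operatorname{rank}S\le d_g$. Thus $\mathbb E[h_0]\le d_g/(m+1)$.

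If $g(\mathcal B_0)>0$ and $h_0\le1/2$, then $2z_0z_0^\top\preceq S$, and so
$$z_0z_0^\top\preceq\sum_{j=1}^m\tilde z_j\tilde z_j^\top\preceq\sum_{j=1}^mz_jz_j^\top.$$
Therefore $\Pr[\mathcal E]\le\Pr[h_0>1/2]\le2d_g/(m+1)\le4d_g2^{-k}$. ∎

### B.3 Proof of Lemma 3

The measurability claims follow from Lemma 10. Assume $\chi_I=1$ and write $\eta=\eta_I$, so that $8\eta n\le1$.

Let $\mathcal L$ be the set of batches opened after stage $s$ begins and before $I$ is opened. They are proper dyadic subintervals of $I$. By Lemma 10, all are used with rate $\eta$, and no reset intervenes. Hence $p_I\propto p_se^{-\eta\Delta}$, where $\Delta=\sum_{L\in\mathcal L}\hat c_L$.

For $|\lambda|\le1/(2n)$, Lemma 1 and $0\le m_L\le Q_L$ give
$$\mathbb E[e^{\lambda\hat c_L(a)}\mid\mathcal G_L]\le e^{4|\lambda|Q_L(a)}.$$
Each $Q_L$ is $\mathcal G_L$-measurable. By successive conditioning, $\exp\big(\lambda\Delta(a)-4|\lambda|\sum_LQ_L(a)\big)$ has conditional mean at most $1$ given $\mathcal G_s$. Also,
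$$\sum_{L\in\mathcal L}Q_L(a)\le\sum_{i\in I}\sum_{k'<k}q_{i,k'}(a)\le n.$$
Thus $\mathbb E[e^{\lambda\Delta(a)}\mid\mathcal G_s]\le e^{4|\lambda|n}$. Taking $\lambda=\pm2\eta$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[e^{\eta\Delta(a)-\eta\Delta(b)}\mid\mathcal G_s\big]\le e^{8\eta n}\qquad\text{for all }a,b\in\mathcal A.\tag{4}$$

The form of $p_I$ and the convexity of $1/x$ give
$$\frac{p_s(a)}{p_I(a)}=\sum_bp_s(b)e^{\eta\Delta(a)-\eta\Delta(b)},\qquad\frac{p_I(a)}{p_s(a)}\le\sum_bp_s(b)e^{\eta\Delta(b)-\eta\Delta(a)}.$$
By (4), both ratios have conditional mean at most $e^{8\eta n}\le e$. The second ratio yields the upper bound. Jensen's inequality applied to the first yields $\mathbb E[p_I(a)/p_s(a)\mid\mathcal G_s]\ge e^{-8\eta n}\ge1-8\eta n$. ∎

## Appendix C. Regret Analysis

Fix $\mathcal A$ and its best action $u$, and put $\Lambda=\log(e|\mathcal A|)\ge1$. By Lemma 10, summing over pairs $(s,k)$ with $k\le r_s$ is the same as summing over pairs $(I,s)$ with $\chi_I=1$ and $s\in I$. This justifies (2).

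By Lemma 9, $\mathbb E[\hat V_I\mid\mathcal G_I]=n\sum_{s\in I}\langle p_s,f_{s,k-1}\rangle$. Hence
$$\Gamma=\mathbb E\sum_s\sum_{k\le r_s}\eta_{r_s}2^k\langle p_s,f_{s,k-1}\rangle,\qquad V(\mathcal A)=\mathbb E\sum_s\sum_{k\le\log_2N}2^k\langle p_s,f_{s,k-1}\rangle.\tag{5}$$
The terms with $k=0$ show that $V(\mathcal A)\ge N$.

### C.1 Bounding the Bias term

The quantities $p_s$, $r_s$ and $q_{s,k}$ are determined before stage $s$, so they are independent of $\sigma_s$. Averaging over $\sigma_s$ replaces $c_{s,k}$ by $\bar c_s$. Since $\sum_{k\le r}q_{s,k}=1-f_{s,r}$ and $0\le\bar c_s\le1$,
$$\textbf{Bias}=\mathbb E\sum_s\langle p_s-\delta_u,\ f_{s,r_s}\bar c_s\rangle\le\mathbb E\sum_s\langle p_s,f_{s,r_s-1}\rangle\le8\Gamma.$$
The last step uses the term $k=r_s$ in (5), for which $\eta_{r_s}2^k=1/8$.

### C.2 Bounding the Delay term

The function $q_{s,k}c_{s,k}$ is $\mathcal G_s$-measurable and lies between $0$ and $f_{s,k-1}$. The lower bound in Lemma 3 gives
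$$\textbf{Delay}\le\mathbb E\sum_I\chi_I\sum_{s\in I}8\eta_In\,\langle p_s,f_{s,k-1}\rangle=8\Gamma.$$

### C.3 Bounding the EW-Reg term

Suppose that $\chi_I=1$, and let $p_I^+$ be the distribution just after the update. Since $\log x\le x-1$,
$$\log\frac{p_I^+(u)}{p_I(u)}=-\eta_I\hat c_I(u)-\log\langle p_I,e^{-\eta_I\hat c_I}\rangle\ge-\eta_I\hat c_I(u)+1-\langle p_I,e^{-\eta_I\hat c_I}\rangle.$$
Take expectations given $\mathcal G_I$, and apply Lemma 1 with $\lambda=-\eta_I$:
$$\langle p_I-\delta_u,m_I\rangle\le\frac1{\eta_I}\mathbb E\Big[\log\frac{p_I^+(u)}{p_I(u)}\ \Big|\ \mathcal G_I\Big]+6\eta_In\sum_{s\in I}\langle p_I,q_{s,k}\rangle.$$
Multiply by $\chi_I$, sum over $I$ and take expectations. Within each phase, the logarithms telescope to at most $\log|\mathcal A|$. The upper bound in Lemma 3 replaces $p_I$ by $e\,p_s$ in the last term. Since $6e<17$,
$$\textbf{EW-Reg}\le8\Lambda\,\mathbb E\sum_{r\le r_N}2^r+17\Gamma.$$

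### C.4 Finishing up

Let $C_r$ be the final value of the counter in phase $r$, so that $\Gamma=\mathbb E\sum_{r\le r_N}\eta_rC_r$. The counter is below $4^r\Lambda$ at the start of the phase, and at every multiple of $2^{r+1}$ before the phase's last stage. At most $2^{r+1}$ stages follow the last of these moments. Every batch used afterwards lies within those stages, and each stage contributes at most $\sum_{k\le r}2^k<2^{r+1}$. Therefore
$$C_r\le4^r\Lambda+4^{r+1}\le5\cdot4^r\Lambda.$$

Adding the three terms of (2),
$$\frac{R(\mathcal A)}{2J}\le\Big(8+33\cdot\frac58\Big)\Lambda\,\mathbb E\sum_{r\le r_N}2^r\le58\,\Lambda\,\mathbb E[2^{r_N}].$$
If $r_N\ge1$, the preceding phase reached its threshold, so $4^{r_N-1}\Lambda\le\sum_I\hat V_I$. By Jensen's inequality, $\mathbb E[2^{r_N}]\le1+2\sqrt{V(\mathcal A)/\Lambda}$.

If $\Lambda\le V(\mathcal A)$, it follows that $R(\mathcal A)/(2J)\le174\sqrt{\Lambda V(\mathcal A)}$. Otherwise, the trivial bound gives $R(\mathcal A)/(2J)\le N\le V(\mathcal A)\le\sqrt{\Lambda V(\mathcal A)}$. In both cases,
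$$R_+(\mathcal A)^2\le348^2J^2\log(e|\mathcal A|)\,V(\mathcal A).\tag{6}$$

By (5), Fubini's theorem and Lemma 2,
$$\mathbb E[g(\mathcal A_0)V(\mathcal A_0)]\le4d_gNJ\le8d_gT.$$
Together with (6), this proves the first claim of Theorem 4. For the second, (1) and Cauchy–Schwarz give
$$\mathrm{Reg}(g)\le\sqrt{(T_g/T)\,\mathbb E\big[g(\mathcal A_0)R_+(\mathcal A_0)^2\big]}.\qquad∎$$

## Appendix D. Proof of Theorem 5

We use Assouad's method. Split the coordinates into $d/m$ blocks of size $m$. For each block, with probability $\mu m/d$, the context consists of the vectors equal to $\pm m^{-1/2}$ on each coordinate of that block and zero elsewhere. With the remaining probability, the context is $\{0\}$. Let $g$ be the indicator of the block contexts.

Draw $\omega$ uniformly from $\{\pm1\}^d$. Set $y_t=\epsilon\omega$ with $\epsilon=\frac14\sqrt{d/(\mu T)}$, so that $\|y_t\|\le1/4$. Let the losses take values in $\{\pm1\}$.

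Flipping $\omega_i$ affects only rounds that show the block of $i$, and changes the mean loss there by $2\epsilon/\sqrt m$. The KL divergence between two signs with means $\alpha$ and $\alpha'$ is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$. The divergence between the two laws of the history is therefore at most
$$T\cdot\frac{\mu m}d\cdot\frac{16}{15}\cdot\frac{4\epsilon^2}m=\frac4{15}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Thus, in any round, given that the block of $i$ is shown, the learner chooses the wrong sign in coordinate $i$ with probability at least $1/4$. Each such error costs $2\epsilon/\sqrt m$. The average of $\mathrm{Reg}(g)$ over $\omega$ is at least
$$d\cdot T\cdot\frac{\mu m}d\cdot\frac14\cdot\frac{2\epsilon}{\sqrt m}=\frac18\sqrt{dm\mu T}.\qquad∎$$

## Appendix E. Analysis for Linear EXP4 and Logdet-FTRL

### E.1 Proof of Theorem 6

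Linear EXP4 runs exponential weights over the policies $\pi_\theta(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\theta\rangle$, with rate $\eta=\sqrt{(\log T)/T}$. For $d=2$, it explores with probability $\gamma=4\eta$. The estimated loss of $\pi$ is $\langle\pi(\mathcal A_t),\tilde H_t^{-1}a_t\ell_t\rangle$, where $\tilde H_t$ is the second-moment matrix of the sampling distribution on $\mathcal A_t$. As sleeping bandits also require, the inverse is taken on the span of $\mathcal A_t$.

**The contexts.** Let $v_1=(1,0)$ and $v_2=(1,1)/\sqrt2$. The contexts are $\mathcal A^{(i)}=\{\pm v_i\}$, and the losses are noiseless. The estimated loss of $\pi$ is then exactly $\langle\pi(\mathcal A_t),y_t\rangle$. Write $\pi(\mathcal A^{(i)})=\varepsilon_iv_i$. The weight of $\pi$ in round $t$ is proportional to $\exp(-h_{t,1}\varepsilon_1-h_{t,2}\varepsilon_2)$, where
$$h_{t,i}=\eta\sum_{s<t}\mathbb I\{\mathcal A_s=\mathcal A^{(i)}\}\langle v_i,y_s\rangle.$$

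The signs of $\theta_1$ and $\theta_1+\theta_2$ differ on one quarter of the square. Under the uniform law on the grid, it follows that $\mathbb E[\varepsilon_i]=O(1/T)$ and $\mathbb E[\varepsilon_1\varepsilon_2]=\frac12+O(1/T)$, however ties are broken.

Let $\varphi(h)$ be the mean of $\varepsilon_1$ under the weights with parameter $h$. Its first derivatives are negated covariances. Its second derivatives are third central moments of signs, so they are bounded. Taylor's theorem gives, for all $h$,
$$\varphi(h)=-h_1-\tfrac12h_2+O(\|h\|^2+1/T).\tag{7}$$

**The losses.** Let $\rho>0$ be a small constant. Put $\omega=2\pi\lfloor\sqrt T\rfloor/T$, $\phi_t=\omega(t-1)$ and
$$\bar h_t=\rho\,(1-\cos\phi_t,\ -\sin\phi_t).$$
Define $y_t$ by $\langle v_i,y_t\rangle=\frac2\eta(\bar h_{t+1,i}-\bar h_{t,i})$ for $i=1,2$. These values are at most $2\rho\omega/\eta\le4\pi\rho/\sqrt{\log T}$ in magnitude, so $\|y_t\|\le1$ for large $T$. Since $\bar h_{T+1}=\bar h_1=0$, we have $\sum_ty_t=0$. Every fixed action therefore has total loss zero.

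**The regret.** We have $\mathbb E[h_t]=\bar h_t$ and $\operatorname{Var}(h_{t,i})\le T\rho^2\omega^2\le4\pi^2\rho^2$. Hence $\mathbb E\|h_t\|^2=O(\rho^2)$, and (7) yields
$$\mathbb E\big[x_t^{\mathcal A^{(1)}}\big]=\Big(\rho\cos\phi_t-\rho+\frac\rho2\sin\phi_t+O(\rho^2+\gamma)\Big)v_1.$$
Also, $\langle v_1,y_t\rangle=\frac{2\rho\omega}\eta(\sin\phi_t+O(\omega))$.

For $T>4$, we have $\sum_t\sin\phi_t=\sum_t\sin\phi_t\cos\phi_t=0$ and $\sum_t\sin^2\phi_t=T/2$. Therefore
$$R(\mathcal A^{(1)})=\frac{2\rho\omega T}\eta\Big(\frac\rho4+O(\rho^2+\gamma+\omega)\Big),$$
with an absolute implied constant. Choose $\rho$ small and then $T$ large, so that the bracket is at least $\rho/8$. Since $\omega T/\eta=\Theta(T/\sqrt{\log T})$, the theorem follows. ∎

### E.2 Proof of Theorem 7

Let the context be $\{0,1\}$ with probability $\mu=T^{-3/4}$, and $\{0\}$ otherwise. Let $g$ be the indicator of $\{0,1\}$, and set $y_t=1$ and $\ell_t=a_t$.

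For $d=1$, logdet-FTRL uses $\alpha_t=t^{-1/2}$ and $\beta_t=B/(t-1)$, where $B=800\log(3T)$. On $\{0,1\}$, it plays action $1$ with the probability $x_t$ that minimizes
$$x\sum_{s=2}^{t-1}(\hat y_s-b_s)-64\sqrt t\,\log\big(x(1-x)\big).$$
Here $\hat x_s$ is the mean action of the round-$s$ policy over the earlier contexts, and
$$\hat y_s=\frac{(a_s-\hat x_s)\ell_s}{\hat x_s(1-\hat x_s)+\beta_s},\qquad b_s=\frac{\alpha_s(1+\beta_s-2\hat x_s)}{(\hat x_s+\beta_s)(1+\beta_s)-\hat x_s^2}.$$
The term $b_s$ is the coefficient of $x$ in the lifted bonus
$$\alpha_s\left\langle\begin{pmatrix}x&x\\x&1\end{pmatrix},\begin{pmatrix}\hat x_s+\beta_s&\hat x_s\\\hat x_s&1+\beta_s\end{pmatrix}^{-1}\right\rangle.$$

Let $n_t$ count the appearances of $\{0,1\}$ up to round $t$. The sequence $n_t/t$ is a nonnegative reverse martingale with mean $\mu$. By Doob's inequality, with probability at least $1/2$ we have $n_t\le2\mu t$ for all $t\le T$. We work on this event.

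For large $T$, we have $\hat x_s\le2\mu\le1/4$. Since $\beta_s\ge B/T$, we also have $\hat x_s+\beta_s\le T^{1/4}\beta_s/8$. Hence
$$b_s\ge\frac{\alpha_s}{2(\hat x_s+\beta_s)}\ge\frac{4\mu(s-1)}B,\qquad\hat y_s\le\frac{(s-1)\,\mathbb I\{a_s=1\}}B.$$
Summing over $s$,
$$\sum_{s=2}^t\hat y_s\le\frac{(t-1)n_t}B\le\frac{2\mu t(t-1)}B\le\sum_{s=2}^tb_s.$$
The linear coefficient in the objective is therefore never positive, so $x_t\ge1/2$ for every $t$ on this event. It follows that $R(\{0,1\})=\mathbb E\sum_tx_t\ge T/4$, and $\mathrm{Reg}(g)\ge\mu T/4=T_g/4$. ∎
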